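# On the Exact Neighborhood of Convergence of Nested Decentralized Gradient Methods with Multiple Consensus and Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the NEAR-DGD method, which alternates $t_g$ local gradient steps with $t_c$ consensus steps to minimize a sum of smooth strongly convex functions over a network. Berahas, Bollapragada and Wei proved linear convergence to a neighborhood of the solution, with a radius that grows exponentially in $t_g$. We give an explicit radius that grows at most like $\sqrt{t_g}$ and does not involve the smoothness constant. We prove that it is the exact worst case, constant included, as the smoothness constant tends to infinity, and that quadratic functions can fall short of it by a factor $\sqrt2$. For every finite smoothness constant we determine the worst case up to an absolute factor. Finally, we give a schedule that converges R-linearly to the exact solution. Its numbers of communications and gradient evaluations are simultaneously optimal, up to absolute factors, among all schedules.

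**Index Terms.** Distributed Optimization, Communication, Local Gradient Steps, Worst-Case Analysis.

## I. Introduction

Consider $n$ agents in a connected network that cooperate to solve
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),\tag{1.1}$$
where only agent $i$ knows $f_i$. Each agent keeps a copy $x_i$ of the decision variable and averages it with those of its neighbors, using a symmetric doubly stochastic matrix $\mathbf W$. We write $\beta\in[0,1)$ for the second largest magnitude of an eigenvalue of $\mathbf W$. Federated learning is the case $\beta=0$.

The NEAR-DGD method [1], [2] takes $t_g$ gradient steps of length $\alpha$ and then $t_c$ consensus steps. Extra gradient steps save communication, but they move the limit away from the solution $x^\star$. This paper determines how far. Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, let $\kappa=L/\mu$, and let $\zeta$ be the root mean square of the norms $\|\nabla f_i(x^\star)\|$. The closest earlier results fall into five groups.

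1. **Nested methods.** For $\alpha\le1/L$, [1, Theorem III.6] bounds the neighborhood by a quantity that grows like $(1+\alpha L)^{t_g}$. R-linear convergence with varying $t_c,t_g$ is proved in [1, Theorem III.8].
2. **Small steplengths.** The analyses in [3], [4] need $\alpha t_gL$ to be small. In that range, [4] gives a radius $O(\sqrt\kappa\,\alpha t_g\zeta/(1-\beta^{t_c}))$. See [5], [6] for contraction arguments and expansions in $\alpha$.
3. **Large steplengths.** For $\beta=0$, Malinovsky et al. [7] give a radius $O(\zeta/\mu)$. Quadratics are treated in [8]. Wang [9] finds the exact worst-case bias of quadratic federated problems at a prescribed conditioning of the update. That paper also extends the bound for *proximal* updates to general functions.
4. **Schedules and lower bounds.** Michelusi [10] gives budget bounds for multi-stage decentralized gradient descent. Lower bounds on function values for federated averaging with fixed parameters appear in [11], [12].
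5. **Corrected methods.** Methods that store correction variables, such as [13], [14], have no bias and are faster at high accuracy. Our results concern the uncorrected iteration.

Our main result is an explicit radius for general functions, every network, every $\alpha\le1/L$ and all $t_c,t_g$ (Theorem 3.5). It is exact in the limit $L\to\infty$ (Theorem 4.3), and the extremal functions are not quadratic (Proposition 4.4). For finite $L$ we find the worst case up to an absolute factor (Theorems 3.6 and 4.5). These results lead to the optimal work complexity of the method (Corollary 3.8 and Theorem 4.6). The lower bounds hold on a class of symmetric networks that contains examples for every $n\ge2$ and every $\beta$.

Section II recalls the method, and Section III proves the upper bounds. Section IV constructs the matching instances, and Section V concludes.

## II. The NEAR-DGD Method with Multiple Consensus and Gradient Steps

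Stack the local copies into $\mathbf x$ and the local gradients into $\nabla\mathbf f(\mathbf x)$. With $\mathbf Z=\mathbf W\otimes I_p$ and $\mathcal T[\mathbf x]=\mathbf x-\alpha\nabla\mathbf f(\mathbf x)$, the method is
$$\mathbf y_k=\mathcal T^{t_g(k)}[\mathbf x_k],\qquad \mathbf x_{k+1}=\mathbf Z^{t_c(k)}\mathbf y_k.\tag{2.1}$$
For constant $t_c,t_g\ge1$ we abbreviate
$$K=t_g,\quad\lambda=\beta^{t_c},\quad q=1-\alpha\mu,\quad Q=q^K,\quad\sigma=\frac{1-Q}{\mu},\quad s=\alpha\Big(\frac K{1-\lambda}-1\Big).$$
Note that $\sigma\le\alpha K$. The results are expressed through
$$G(Q,\lambda)=\max_{0\le r\le1}\ \frac{(1-Q)\,r\sqrt{1-r^2}}{1-Q\sqrt{1-(1-\lambda^2)r^2}},\qquad B=\Big(1-\frac1\kappa\Big)\zeta\min\Big\{\sqrt\kappa\,s,\ \sqrt{\frac s\mu},\ \frac1\mu\Big\}.$$

**Table I. Radius of the neighborhood of convergence.**

| Reference | Network | Steplength | Radius |
|---|---|---|---|
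| [1] | any | $\alpha\le1/L$ | grows like $(1+\alpha L)^K$ |
| [4] | any | $\alpha KL\lesssim1-\lambda$ | $O(\sqrt\kappa\,\alpha K\zeta/(1-\lambda))$ |
| [7] | $\beta=0$ | $\alpha\le2/(L+\mu)$ | $O(\zeta/\mu)$ |
| **This paper** | any | $\alpha\le1/L$ | $\le G(Q,\lambda)\,\zeta/\mu$, exact as $L\to\infty$ |
| **This paper** | any | $\alpha\le1/L$ | $\le2B$, and $\ge B/8$ in the worst case |

The exactness and the lower bound in the last two rows are proved under Assumption 4.1.

## III. Convergence Analysis

We first treat constant $t_c,t_g$ and then let them vary. Throughout, $0<\mu<L$ and $0<\alpha\le1/L$.

**Assumption 3.1.** *Each $f_i$ has an $L$-Lipschitz gradient.*

**Assumption 3.2.** *Each $f_i$ is $\mu$-strongly convex.*

Stacked vectors carry the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$. We write $\bar x$ for the mean of the $x_i$ and $\mathbf x_\perp$ for their deviations from it. Thus $\|\mathbf x\|^2=\|\bar x\|^2+\|\mathbf x_\perp\|^2$. The map $\mathbf Z^{t_c}$ preserves the mean and multiplies $\|\mathbf x_\perp\|$ by at most $\lambda$.

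Let $\mathbf x^\star$ consist of $n$ copies of $x^\star$, let $\mathbf g=\nabla\mathbf f(\mathbf x^\star)$, and let $\zeta>0$ be an upper bound on $\|\mathbf g\|$. Optimality gives $\bar g=0$. In all proofs we translate so that $x^\star=0$.

We use two standard facts [15, Section 2.1]. First, $\mathcal T$ is $q$-Lipschitz. Second, a convex function $h$ with $(1/\eta)$-Lipschitz gradient satisfies
$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac\eta2\|\nabla h(x')-\nabla h(x)\|^2.\tag{3.1}$$

The analysis rests on the following inequality for a single agent.

**Lemma 3.3 (Radial inequality).** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $g=\nabla f(0)$. If $K$ gradient steps lead from $x$ to $y$, then*
$$\|y\|^2+\sigma\langle g,y\rangle\le Q\,\|x\|\,\|y\|.\tag{3.2}$$

*Proof.* Write $f(x)=f(0)+\langle g,x\rangle+\frac\mu2\|x\|^2+h(x)$. Then $h$ is convex, $h(0)=0$ and $\nabla h(0)=0$. Since $L-\mu\le q/\alpha$, inequality (3.1) holds with $\eta=\alpha/q$. Let $x^0=x,\dots,x^K=y$ be the iterates, and put
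$$u^j=\nabla h(x^j),\qquad w^j=x^j-\eta u^j,\qquad H_j=h(x^j)-\tfrac\eta2\|u^j\|^2.$$
This change of variables is familiar from smooth convex interpolation [16]. Applied to pairs taken from the iterates and the origin, (3.1) becomes
$$0\le H_j\le\langle u^j,w^j\rangle,\qquad H_j-H_{j-1}\le\langle u^j,w^j-w^{j-1}\rangle.\tag{3.3}$$
In particular $\|w^0\|\le\|x\|$. The gradient step reads $x^j=qw^{j-1}-\alpha g$, so $\alpha(g+u^j/q)=qw^{j-1}-w^j$.

Set $\Phi_j=\langle g,w^j\rangle+H_j/q$ and $\rho_j=\|w^j\|$, and define $c_j=(\rho_j-q\rho_{j-1})/\alpha$. For $\tau\in\{0,1\}$, (3.3) and the Cauchy–Schwarz inequality give
$$\Phi_j-\tau\Phi_{j-1}\le\tfrac1\alpha\langle qw^{j-1}-w^j,\,w^j-\tau w^{j-1}\rangle\le-c_j(\rho_j-\tau\rho_{j-1}).\tag{3.4}$$
Let $S_j=\alpha\sum_{i<j}q^i$ and $\delta_j=\rho_j-q^j\rho_0$. We claim that
$$S_j\Phi_j\le-\delta_j\rho_j.\tag{3.5}$$
The case $j=0$ is trivial, and $j=1$ is (3.4) with $\tau=0$. For $j\ge2$ put $\bar c=\delta_{j-1}/S_{j-1}$, so that $\Phi_{j-1}\le-\bar c\rho_{j-1}$ by induction. From $S_j=qS_{j-1}+\alpha$ and $\delta_j=q\delta_{j-1}+\alpha c_j$ we get
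$$\delta_j=S_jc_j+qS_{j-1}(\bar c-c_j).$$
If $c_j\ge\bar c$, then $\delta_j\le S_jc_j$, and (3.4) with $\tau=0$ proves (3.5). If $c_j<\bar c$, then
$$S_{j-1}\rho_j=S_{j-1}(q\rho_{j-1}+\alpha c_j)\le qS_{j-1}\rho_{j-1}+\alpha\delta_{j-1}\le S_j\rho_{j-1}.$$
Now (3.4) with $\tau=1$ gives
$$S_j\Phi_j\le-S_jc_j\rho_j-(\bar c-c_j)S_j\rho_{j-1}\le-S_jc_j\rho_j-(\bar c-c_j)qS_{j-1}\rho_j=-\delta_j\rho_j.$$
This proves the claim.

Take $j=K-1$ in (3.5), use $\Phi_j\ge\langle g,w^j\rangle$, and multiply by $q^2$. Put $\tilde y=qw^{K-1}=y+\alpha g$ and $v=y+\sigma g$. Since $qS_{K-1}=\sigma-\alpha$, we obtain
$$\langle v,\tilde y\rangle\le Q\|x\|\,\|\tilde y\|.$$
So $\tilde y$ lies outside the convex set $\mathcal C=\{z:\langle v,z\rangle>Q\|x\|\,\|z\|\}$. If (3.2) failed, $y$ would lie in $\mathcal C$. Then $\|v\|>Q\|x\|$, so $v$ would lie in $\mathcal C$ too. This is impossible, because $\tilde y$ is on the segment from $y$ to $v$. ∎

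For $\mu=0$, maximizing the right side of (3.5) over $\rho_j$ recovers the known tight rate of the proximal point method [17]. We need the dependence on $\rho_j$ itself.

Average (3.2) over the agents, and use the Cauchy–Schwarz inequality and $\bar g=0$. For $\mathbf y=\mathcal T^K[\mathbf x]$ this gives
$$\|\mathbf y\|^2\le Q\|\mathbf x\|\,\|\mathbf y\|+\sigma\zeta\|\mathbf y_\perp\|.\tag{3.6}$$
The heterogeneity thus acts only through $\mathbf y_\perp$, which is the component that consensus reduces.

**Lemma 3.4 (One iteration).** *Suppose Assumptions 3.1 and 3.2 hold, and let $\omega=\alpha\big(\frac K{1-\lambda^2}-1\big)$. Then*
$$\big[\|\mathbf x_{k+1}-\mathbf x^\star\|^2-\omega\zeta^2/\mu\big]_+\le Q\,\big[\|\mathbf x_k-\mathbf x^\star\|^2-\omega\zeta^2/\mu\big]_+.$$

*Proof.* It suffices to show $\|\mathbf x_{k+1}\|^2\le\vartheta\|\mathbf x_k\|^2+(1-\vartheta)\omega\zeta^2/\mu$ for some $\vartheta\in[0,Q]$.

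Let $K\ge2$ and $d=\|(\mathbf y_k)_\perp\|$. By (3.6), $(2-Q)\|\mathbf y_k\|^2\le Q\|\mathbf x_k\|^2+2\sigma\zeta d$. Also $\|\mathbf x_{k+1}\|^2\le\|\mathbf y_k\|^2-(1-\lambda^2)d^2$. Hence
$$(2-Q)\|\mathbf x_{k+1}\|^2\le Q\|\mathbf x_k\|^2+\frac{\sigma^2\zeta^2}{1-\lambda^2}.$$
Take $\vartheta=Q/(2-Q)$. Then $1-\vartheta=2\mu\sigma/(2-Q)$, and the claim follows from $\sigma/(2(1-\lambda^2))\le\omega$.

Let $K=1$. Then $\mathbf y_k=\mathbf w-\alpha\mathbf g$ with $\|\mathbf w\|\le q\|\mathbf x_k\|$, and
$$\|\mathbf x_{k+1}\|^2\le\|\bar w\|^2+\lambda^2(\|\mathbf w_\perp\|+\alpha\zeta)^2\le\|\mathbf w\|^2+\frac{\lambda^2\alpha^2\zeta^2}{1-\lambda^2}.$$
Take $\vartheta=q^2$ and use $1-q^2\ge\alpha\mu$. ∎

We can now state the main result.

**Theorem 3.5 (Bounded distance to minimum).** *Suppose Assumptions 3.1 and 3.2 hold. For constant $t_c,t_g$, the iterates (2.1) converge to a point $\mathbf x_\infty$, and*
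$$\|\mathbf x_k-\mathbf x_\infty\|\le Q^k\big(\|\mathbf x_0-\mathbf x^\star\|+\zeta/\mu\big),\qquad\|\bar x_\infty-x^\star\|\le\frac\zeta\mu\,G(Q,\lambda).$$
*Moreover,*
$$G(Q,\lambda)\le\min\Big\{\frac12,\ \sqrt{\frac{1-Q}{2(1-\lambda^2)}}\Big\},\tag{3.7}$$
*and for fixed $\lambda$ the ratio of the two sides of (3.7) tends to one as $Q\to1$.*

*Proof.* The iteration is a $Q$-contraction, so it has a unique fixed point $\mathbf x_\infty$. By (3.6), $\|\mathbf x_\infty\|\le Q\|\mathbf x_\infty\|+\sigma\zeta$, that is, $\|\mathbf x_\infty\|\le\zeta/\mu$. This gives the first bound.

Let $\mathbf y=\mathcal T^K[\mathbf x_\infty]$ and $Y=\|\mathbf y\|$. We may assume $Y>0$. Write $\|\mathbf y_\perp\|=rY$ and $w=\sqrt{1-(1-\lambda^2)r^2}$. Since $\mathbf x_\infty=\mathbf Z^{t_c}\mathbf y$,
$$\|\bar x_\infty\|=Y\sqrt{1-r^2},\qquad\|\mathbf x_\infty\|\le Yw.$$
Inequality (3.6) now gives $Y(1-Qw)\le\sigma\zeta r$, which is the second bound.

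For (3.7), the bound $1/2$ follows from $1-Qw\ge1-Q$. Next, $1-Qw=(1-w)+w(1-Q)$, so
$$(1-Qw)^2\ge4w(1-w)(1-Q)\ge2(1-Q)w^2(1-w^2)\ge2(1-Q)(1-\lambda^2)r^2(1-r^2).$$
This proves (3.7). The choice $r^2=2(1-Q)/(1-\lambda^2)$ gives the last assertion. ∎

The radius is therefore at most $\zeta\sqrt{\alpha t_g/(2\mu(1-\beta^{2t_c}))}$. For example, take $\kappa=10^4$, $\alpha=1/L$, $t_g=100$ and $\beta=0$. Theorem 3.5 gives $0.071\,\zeta/\mu$. The bound of [7] gives about $0.99\,\zeta/\mu$, the bound of [1] contains the factor $2^{100}$, and [3], [4] do not apply.

When $s$ is small compared with $1/L$, or $\kappa$ is close to one, smoothness gives a further gain.

**Theorem 3.6 (Dependence on smoothness).** *In the setting of Theorem 3.5, $\|\bar x_\infty-x^\star\|\le2B$.*

*Proof.* We compare with a periodic reference trajectory, a device used for random reshuffling in [18]. Define $\mathbf z^0,\dots,\mathbf z^K$ by
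$$\mathbf z^{j+1}=q\mathbf z^j-\alpha\mathbf g,\qquad\mathbf z^0=\mathbf Z^{t_c}\mathbf z^K.$$
This linear system has a unique solution, and its vectors have zero mean. We have $\|\mathbf z^0\|\le\lambda\sigma\zeta/(1-\lambda Q)$ and $\|\mathbf z^j\|\le q^j\|\mathbf z^0\|+S_j\zeta$. Therefore
$$\|\mathbf z^j\|\le\varrho:=\zeta\min\{s,1/\mu\}\qquad(0\le j\le K-1).$$

Let $\mathbf x^j=\mathcal T^j[\mathbf x_\infty]$, $\mathbf e^j=\mathbf x^j-\mathbf z^j$ and $\ell=L-\mu$. Stack the functions $h$ from Lemma 3.3 into $\mathbf h$, and put $\mathbf u=\nabla\mathbf h(\mathbf x^j)$. Then $\mathbf e^{j+1}=q\mathbf e^j-\alpha\mathbf u$. By (3.1), $\langle\mathbf u,\mathbf x^j\rangle\ge\|\mathbf u\|^2/\ell$. Using also $\alpha\le q/\ell$,
$$\|\mathbf e^{j+1}\|^2\le q^2\|\mathbf e^j\|^2-\frac{\alpha q}\ell\|\mathbf u\|^2+2\alpha q\varrho\|\mathbf u\|\le q^2\|\mathbf e^j\|^2+\alpha q\ell\varrho^2.$$
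In addition, $\mathbf e^{j+1}=\mathcal T[\mathbf x^j]-\mathcal T[\mathbf z^j]-\alpha\nabla\mathbf h(\mathbf z^j)$, so $\|\mathbf e^{j+1}\|\le q\|\mathbf e^j\|+\alpha\ell\varrho$. Iterate both inequalities over one period and use $\|\mathbf e^0\|\le\|\mathbf e^K\|$. This yields
$$\|\bar x_\infty\|\le\|\mathbf e^0\|\le\min\big\{\sqrt{(\kappa-1)/2},\ \kappa-1\big\}\,\varrho.\tag{3.8}$$

If $\kappa\le2$, then $\kappa-1\le2(1-1/\kappa)$, and (3.8) is at most $2B$. If $\kappa\ge2$, then (3.8) is at most $(1-1/\kappa)\sqrt\kappa\,s\zeta$. In that case Lemma 3.4, with $\omega\le s$, and Theorem 3.5 also give $\|\bar x_\infty\|\le\zeta\min\{\sqrt{s/\mu},1/\mu\}$. Since $1\le2(1-1/\kappa)$, the result follows. ∎

We now let the numbers of steps vary. Let $\alpha=1/L$, and choose $R\ge\max\{\|\mathbf x_0-\mathbf x^\star\|,\zeta/\mu\}$. The schedule has stages $j=0,1,\dots$; stages of geometrically decreasing error are also used in [10]. With $\kappa_j=2^{-j}\kappa$, stage $j$ consists of $\lceil2\kappa/K_j\rceil$ iterations with
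$$t_g=K_j=\max\Big\{1,\Big\lfloor\frac{1+\kappa_j}2\Big\rfloor\Big\},\qquad t_c=\min\Big\{t\ge1:\ \beta^{2t}\le\frac{\min\{1,\kappa_j\}}2\Big\}.\tag{3.9}$$
The very first iteration begins with $\lceil\kappa\ln(\mu R/\zeta)\rceil$ additional gradient steps. The schedule does not depend on the target accuracy.

**Theorem 3.7 (R-linear convergence).** *Suppose Assumptions 3.1 and 3.2 hold. Under schedule (3.9), $\|\mathbf x_k-\mathbf x^\star\|^2\le2^{1-j}\zeta^2/\mu^2$ at the end of stage $j$. For all $k\ge1$,*
$$\|\mathbf x_k-\mathbf x^\star\|^2\le8\cdot2^{-k/(3\kappa)}\,\zeta^2/\mu^2.$$

*Proof.* Since $\|\mathcal T[\mathbf x]\|\le q\|\mathbf x\|+\alpha\zeta$, the additional steps bring the error down to at most $2\zeta/\mu$. Measure squared errors in units of $\zeta^2/\mu^2$, and suppose that stage $j$ starts with squared error at most $2^{2-j}$.

In this stage $\omega\le\alpha\kappa_j=2^{-j}/\mu$. The stage has at least $2\kappa$ gradient steps, and $q^{2\kappa}\le1/4$. By Lemma 3.4, the squared error stays at most $2^{2-j}$ and ends at most $\frac142^{2-j}+2^{-j}=2^{1-j}$. Induction proves the first claim. The second follows because each stage has at most $3\kappa$ iterations. ∎

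Let $\tau_g$ count the gradient evaluations per agent and $\tau_c$ the consensus steps. For a target error $\epsilon$, define
$$E=\frac\zeta{\mu\epsilon},\qquad\Lambda=1+\big[\ln(E^2/\kappa)\big]_+,$$
and read $1/\ln(1/\beta)$ as $0$ when $\beta=0$.

**Corollary 3.8 (Work complexity).** *For $E\ge2$, schedule (3.9) reaches $\|\mathbf x_k-\mathbf x^\star\|\le\epsilon$ with*
$$\tau_g=O\Big(\kappa\ln\frac R\epsilon\Big),\qquad\tau_c=O\Big(\min\{\kappa,E^2\}\,\Lambda\Big(1+\frac\Lambda{\ln(1/\beta)}\Big)\Big).\tag{3.10}$$
*The implied constants are absolute.*

*Proof.* Stages $j\le J=\lceil\log_2(2E^2)\rceil$ suffice. Each has at most $3\kappa$ gradient steps, and $\ln(\mu R/\zeta)+\ln E=\ln(R/\epsilon)$. This gives $\tau_g$.

Since $K_j\ge\max\{1,\kappa_j/4\}$, stage $j$ has at most $12\min\{\kappa,2^j\}$ iterations. The total is $O(\min\{\kappa,E^2\}\Lambda)$ iterations, and each has $t_c=O(1+\Lambda/\ln(1/\beta))$. ∎

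For comparison, [1, Corollary III.10] gives $\tau_c=\tilde O\big((\max\{\kappa,\frac1{1-\beta}\}\ln\frac1\epsilon)^2\big)$, and the analysis of [4] gives $\tilde O\big((\kappa+\sqrt\kappa E)/(1-\beta)\big)$. When $E^2\le\kappa$, (3.10) is $O(E^2/(1-\beta))$, which depends on neither $L$ nor the starting point.

The rates in [1] are stated through averages of agent-dependent constants $\mu_i,L_i$. We use common constants $\mu,L$, and our comparisons refer to that class.

## IV. Worst-Case Instances

Let $\Delta$ be the supremum of $\|\bar x_\infty-x^\star\|$ over all dimensions and all functions that satisfy Assumptions 3.1 and 3.2 with $\|\mathbf g\|\le\zeta$. Our lower bounds hold for each matrix $\mathbf W$ with the following property.

**Assumption 4.1.** *There are unit vectors $v_1,\dots,v_n$ with $\sum_iv_i=0$ and $\sum_jw_{ij}v_j=\beta v_i$ for all $i$.*

This holds whenever $+\beta$ is an eigenvalue of $\mathbf W$ and $\mathbf W$ is invariant under a transitive group of permutations. Indeed, the orthogonal projector onto the $\beta$-eigenspace then has constant diagonal, and its normalized columns serve as the $v_i$. Examples include cycles, tori and hypercubes with invariant positive semidefinite weights. Another example is $\beta I+(1-\beta)\mathbf1\mathbf1^T/n$, for any $n\ge2$ and $\beta\in[0,1)$.

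**Lemma 4.2 (Reduction to the plane).** *Suppose Assumption 4.1 holds. Let $\varphi(a,b)$ be $\mu$-strongly convex on $\mathbb R^2$, with $L$-Lipschitz gradient and $\nabla\varphi(0)=(0,-\zeta)$. Define*
$$f_i(a,z)=\varphi(a,\langle v_i,z\rangle)+\tfrac\mu2\|z-\langle v_i,z\rangle v_i\|^2.$$
*These functions satisfy Assumptions 3.1 and 3.2, with $x^\star=0$ and $\|\mathbf g\|=\zeta$. States of the form $x_i=(a,bv_i)$ keep this form and satisfy $\|\bar x\|=|a|$. On $(a,b)$, a gradient step acts as a gradient step for $\varphi$, and a consensus step acts as $(a,b)\mapsto(a,\beta b)$.*

*Proof.* In suitable orthonormal coordinates, $f_i$ is the direct sum of $\varphi$ and $\frac\mu2\|\cdot\|^2$. Moreover, $\nabla f_i(a,bv_i)=(\partial_a\varphi,\ \partial_b\varphi\,v_i)$. The claims now follow from Assumption 4.1. ∎

**Theorem 4.3 (The radius is exact).** *Suppose Assumption 4.1 holds, and fix $\mu,\zeta,t_c$ and $T>0$. Along any sequence of parameters with $L\to\infty$, $\alpha\le1/L$ and $\alpha t_g\to T$,*
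$$\Delta\ \longrightarrow\ \frac\zeta\mu\,G(e^{-\mu T},\lambda).$$

*Proof.* We have $Q\to Q_0=e^{-\mu T}$, so Theorem 3.5 bounds the upper limit. For the lower limit, we construct a function whose gradient flow first rotates the point about $x^\star$ and then moves it along a ray.

*Step 1: the intended fixed point.* Let $r\in(0,1)$ attain the maximum in $G(Q_0,\lambda)$. Put
$$\sigma_0=\frac{1-Q_0}\mu,\qquad Y=\frac{\sigma_0\zeta r}{1-Q_0\sqrt{1-(1-\lambda^2)r^2}},\qquad e=(\sqrt{1-r^2},\,r),$$
and define $y^\circ=Ye$ and $x^\circ=(Y\sqrt{1-r^2},\,\lambda Yr)$. The $t_c$ consensus steps map $y^\circ$ to $x^\circ$. The first coordinate of $x^\circ$ equals $G(Q_0,\lambda)\zeta/\mu$, and
$$Y=Q_0\|x^\circ\|+\sigma_0\zeta r.\tag{4.1}$$

*Step 2: the rotation.* Let $(\xi,d)$ be orthonormal coordinates along $e$ and perpendicular to it. At $x^\circ$ we have $\xi>0$. Choose $\gamma>0$ with $|d|\le\gamma\xi$ there. For even $N\ge4$, define
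$$P=\big(\xi^N+(d/\gamma)^N\big)^{1/N},\qquad\Psi=(P-\xi)^2.$$
The function $\Psi$ is convex, being the square of a nonnegative convex function. It is positively homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz. It vanishes exactly on the ray $\mathbb R_+e$.

In the sector $|d|\le\gamma\xi$, $\xi>0$, we have $\partial_\xi\Psi\le0$ and
$$d\,\partial_d\Psi=\frac{2(P-\xi)(d/\gamma)^N}{P^{N-1}}\ge2N\Big(\frac\xi P\Big)^{N-1}\Psi\ge N\Psi.$$
Here we used $(d/\gamma)^N=P^N-\xi^N\ge N\xi^{N-1}(P-\xi)$ and $P^N\le2\xi^N$.

Let $\pi(t)$ solve $\dot\pi=-\nabla\Psi(\pi)$ with $\pi(0)=x^\circ$. Along it $\xi$ is nondecreasing and $|d|$ is nonincreasing, so it stays in the sector. By Euler's identity,
$$0\ge\tfrac{\mathrm d}{\mathrm dt}\|\pi\|^2=-4\Psi\ge\tfrac2N\tfrac{\mathrm d}{\mathrm dt}d^2.$$
Thus $\pi(t)$ converges. Its limit is a critical point of $\Psi$, hence a point $\rho e$ of the ray. Integrating gives $(1-2/N)\|x^\circ\|^2\le\rho^2\le\|x^\circ\|^2$, and so
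$$0\le\|x^\circ\|-\rho\le\tfrac2N\|x^\circ\|.\tag{4.2}$$

*Step 3: the motion along the ray.* For $C>0$, let $\varphi=\frac\mu2(a^2+b^2)-\zeta b+C\Psi$. Let $x(t)$ be its gradient flow from $x^\circ$, and let $z(t)$ solve $\dot z=-\mu z+\zeta re$ with $z(0)=\rho e$. Then $z(t)$ stays on the ray, and $(0,1)-re$ is perpendicular to $e$. Convexity of $\Psi$ therefore gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x-z\|^2\le\zeta|d(x)|-C\Psi(x).$$
For $t\le T$, the point $x(t)$ lies in the ball of radius $\|x^\circ\|+\zeta T$. By compactness, the supremum of the right side over this ball tends to $0$ as $C\to\infty$.

For fixed $\tau$, rescaling time shows that $x(\tau/C)\to\pi(\tau)$ as $C\to\infty$. Hence
$$\limsup_{C\to\infty}\|x(T)-z(T)\|\le\|\pi(\tau)-\rho e\|,$$
and the right side tends to $0$ as $\tau\to\infty$. Finally, $z(T)=(Q_0\rho+\sigma_0\zeta r)e$. By (4.1) and (4.2), for any $\delta>0$ we can fix $N$ and then $C$ so that $\|x(T)-y^\circ\|<\delta$.

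*Step 4: discretization.* For large $L$, this fixed function $\varphi$ satisfies the hypotheses of Lemma 4.2. Since $\alpha\to0$ and $\alpha K\to T$, Euler's method converges to the flow. So eventually $K$ gradient steps from $x^\circ$ end within $\delta$ of $y^\circ$, and a full iteration moves $x^\circ$ by at most $\delta$.

The iteration is a $Q$-contraction, so its fixed point is within $\delta/(1-Q)$ of $x^\circ$. As $\delta$ is arbitrary, the theorem follows. ∎

Quadratic functions cannot produce this behavior.

**Proposition 4.4 (Quadratics are not the worst case).** *In the setting of Theorem 3.5, suppose that every $f_i$ is quadratic and that $\mathbf W^{t_c}\succeq0$. Then*
$$\|\mathbf x_\infty-\mathbf x^\star\|^2\le\frac{\zeta^2}{\mu^2}\cdot\frac{1-Q}4\Big(\frac1Q+\frac\lambda{1-\lambda}\Big).$$

*Proof.* Let $\mathbf x=\mathbf x_\infty$ and $\mathbf d=\mathbf x-\mathcal T^K[\mathbf x]$. Along an eigenvector of a local Hessian with eigenvalue $h$, we have $d=(1-Q_h)x+\sigma_hg$, where $Q_h=(1-\alpha h)^K$ and $\sigma_h=\alpha\sum_{j<K}(1-\alpha h)^j$. Termwise comparison gives $0\le\sigma-\sigma_h\le\sigma(1-Q_h/Q)$. Therefore
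$$dx-\sigma gx-\mu\sigma x^2=(Q-Q_h)x^2-(\sigma-\sigma_h)gx\ge-\frac{\sigma^2g^2}{4Q}.$$
Summing, $\mu\sigma\|\mathbf x\|^2\le\langle\mathbf d-\sigma\mathbf g,\mathbf x\rangle+\sigma^2\zeta^2/(4Q)$.

At the fixed point, $\bar d=0$ and $\mathbf x_\perp=-\Theta\mathbf d$, where $\Theta=\mathbf Z^{t_c}(I-\mathbf Z^{t_c})^{-1}$ on zero-mean vectors. Since $0\preceq\Theta\preceq\frac\lambda{1-\lambda}I$,
$$\langle\mathbf d-\sigma\mathbf g,\mathbf x\rangle=\langle\sigma\mathbf g-\mathbf d,\Theta\mathbf d\rangle\le\frac{\sigma^2}4\langle\mathbf g,\Theta\mathbf g\rangle\le\frac{\sigma^2\zeta^2\lambda}{4(1-\lambda)}.\qquad∎$$

As $Q\to1$, the exact radius in Theorem 4.3 exceeds this bound by the factor $\sqrt{2/(1+\lambda)}$, which is $\sqrt2$ in the federated case. Thus the quadratic worst case does not extend to general functions for local gradient steps, in contrast with the result of [9] for proximal updates.

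Quadratics do give the right order for all parameters. For $\lambda=0$, formula (4.3) below has the form found in [9].

**Theorem 4.5 (All parameters).** *Suppose Assumption 4.1 holds. For all $\mu<L$, $\alpha\le1/L$ and $t_c,t_g\ge1$,*
$$B/8\le\Delta\le2B.$$

*Proof.* The upper bound is Theorem 3.6. For the lower bound, apply Lemma 4.2 to $\varphi(x)=\frac12x^THx-\zeta b$. Here $H$ has eigenvalues $h_1=\mu$ and $h_2=L$, and $(\cos\phi,\sin\phi)$ is the eigenvector for $\mu$.

Let $\theta=\lambda/(1-\lambda)$, and let $e_1,e_2$ be the coordinate vectors. At the fixed point $x$, the gradient steps produce a displacement $de_2$, and $x=ae_1+\theta de_2$. This gives
$$ae_1=\zeta H^{-1}e_2-d\,\big[(I-(I-\alpha H)^K)^{-1}+\theta I\big]e_2.$$
The matrix in brackets has eigenvalues $n_i=\psi(h_i)/(\alpha Kh_i)$, where
$$\psi(h)=\frac K{S(1-\alpha h)}+\alpha K\theta h,\qquad S(w)=\sum_{j<K}w^j.$$
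Eliminating $d$,
$$a=\zeta\,\frac{\sin\phi\cos\phi\,(n_2/\mu-n_1/L)}{n_1\sin^2\phi+n_2\cos^2\phi}.$$
With $\tan^2\phi=n_2/n_1$, this becomes
$$a=\frac{\zeta\,(\psi(L)-\psi(\mu))}{2\sqrt{\mu L\,\psi(\mu)\psi(L)}}.\tag{4.3}$$

We claim that $\psi(h)\le1+sh$ and $\psi'(h)\ge s/2$ on $[\mu,L]$. Recall that $s=\alpha(K-1+K\theta)$. Both claims are clear for $K=1$, so let $K\ge2$ and $w=1-\alpha h\in[0,1]$.

The first claim is equivalent to $S(w)-1\ge(K-1)w^K$, which holds termwise. For the second, $S^2-S'$ has nonnegative coefficients summing to $K(K+1)/2$, all in degrees at least $K-1$. Also $S'(w)\ge w^{K-1}K(K-1)/2$. Hence $S^2\le2KS'/(K-1)$, and $\psi'(h)=\alpha KS'/S^2+\alpha K\theta\ge s/2$.

Substituting in (4.3),
$$a\ge\frac{\zeta s(L-\mu)}{4\sqrt{\mu L(1+\mu s)(1+Ls)}}\ge\frac B8,$$
where we used $1+t\le2\max\{1,t\}$. ∎

The worst-case radius is thus linear in $s$ up to $s=1/L$. It grows like $\sqrt s$ up to $s=1/\mu$, and then saturates. We finish by showing that no schedule improves on Corollary 3.8.

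**Theorem 4.6 (Optimality of the schedule).** *Suppose Assumption 4.1 holds. Let $\kappa\ge4$, $E\ge e^{12}$ and $R\ge\zeta/\mu$. There are a quadratic instance satisfying Assumptions 3.1 and 3.2 with $\|\mathbf g\|=\zeta$, and a common starting point at distance $R$ from $x^\star$, with the following property.*

*Take any sequence of consensus steps and gradient steps. The steplengths may vary in $(0,1/L]$ but are shared by the agents. If the sequence ends with $\|\bar x-x^\star\|\le\epsilon$, then*
$$\tau_g\ge\frac\kappa3\ln\frac R\epsilon,\qquad\tau_c\ge c_0\min\{\kappa,E^2\}\,\Lambda\Big(1+\frac\Lambda{\ln(1/\beta)}\Big),$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Put
$$\hat\kappa=\big\lfloor\min\{\kappa/4,\,e^{-24}E^2\}\big\rfloor,\quad\nu=\hat\kappa\mu,\quad\Gamma=\ln(E/\sqrt{\hat\kappa}),\quad m=\lfloor\Gamma/12\rfloor,\quad M=m\hat\kappa.$$
Then $\mu\le\nu\le L/4$, $\Gamma\ge12$ and $\Lambda\le3\Gamma$. Apply Lemma 4.2 to
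$$\varphi=\tfrac\mu2(a^2+b^2)+\tfrac12(\sqrt\nu\,b-\sqrt\mu\,a)^2-\zeta b,$$
whose Hessian has eigenvalues $\mu$ and $2\mu+\nu\le L$. Start at $(R,0)$. A gradient step is
$$a^+=(1-2\alpha\mu)a+\alpha\sqrt{\mu\nu}\,b,\qquad b^+=(1-\alpha(\mu+\nu))b+\alpha\sqrt{\mu\nu}\,a+\alpha\zeta.$$
All coefficients are nonnegative, so dropping terms gives lower bounds. We use $1-t\ge4^{-t}$ on $[0,1/2]$.

Let $T$ be the sum of the steplengths. Then $\epsilon\ge R\,4^{-2\mu T}$, so $T\ge\ln(R/\epsilon)/(3\mu)$. This proves the bound on $\tau_g$.

It also gives $T\ge\Gamma/(3\mu)>3M/(4\nu)$. Every steplength is at most $1/(4\nu)$. Working backward from the end, we can therefore form $M$ consecutive blocks of gradient steps, each of total length in $[\frac1{2\nu},\frac3{4\nu})$. At least $M/2$ of these blocks contain at most $c=\lfloor2\tau_c/M\rfloor$ consensus steps.

Consider such a block, with steplengths $\alpha_1,\alpha_2,\dots$ and total length $D$. Just before its $j$th gradient step,
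$$b\ge\tfrac18\zeta\beta^c\sum_{i<j}\alpha_i,$$
with the convention $0^0=1$. Moreover,
$$\sum_j\alpha_j\sum_{i<j}\alpha_i\ge\tfrac12D\Big(D-\frac1{4\nu}\Big)\ge\frac1{16\nu^2}.$$
So the block adds at least $\zeta\beta^c\sqrt{\mu\nu}/(128\nu^2)$ to $a$. Until the end of the sequence, each such addition is multiplied by a factor of at least $4^{-2\mu\cdot3M/(4\nu)}=8^{-m}$. Summing over the blocks,
$$\epsilon\ge\frac{m\,8^{-m}\beta^c\,\zeta}{256\,\mu\sqrt{\hat\kappa}},\qquad\text{so}\qquad\beta^c\le256\cdot8^me^{-\Gamma}\le e^{-\Gamma/3}.$$
Hence $c\ge\max\{1,\Gamma/(3\ln(1/\beta))\}$. The bound on $\tau_c$ follows from $\tau_c\ge Mc/2$ and $M\ge\hat\kappa\Gamma/24$. ∎

A method that communicates after every gradient step has $\tau_c\ge\tau_g\ge\frac\kappa3\ln(R/\epsilon)$ on this instance. Multiple gradient steps are therefore necessary for the $L$-independent communication count in Corollary 3.8.

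## V. Final Remarks & Future Work

We determined the neighborhood of convergence of NEAR-DGD exactly in the limit of large smoothness constants, and up to an absolute factor for all parameters with $\alpha\le1/L$. The same analysis gave a schedule of optimal order in both communication and computation.

Several questions remain open here. We have not found the exact constant for finite $L$. Our lower bounds use Assumption 4.1, and less symmetric networks may have a smaller radius than $\beta$ suggests. Steplengths above $1/L$ and stochastic gradients are natural next cases.
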